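\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fw}{\mathfrak{w}}

\begin{document}

\title{Worst-Case Discrepancy of Acceptance-Rejection Samplers\\ Using $(t,m,s)$-Nets as Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a given target density, we study the largest star discrepancy that the acceptance-rejection sampler can produce when its driver sequence is an arbitrary $(t,m,s)$-net in base $b$. First we show that for every bounded density this worst case equals an error of best one-sided approximation, up to a factor $1-\varepsilon$, once $t\ge(2s-1)\log_b m+O(1)$. Further we prove that the known bound of order $N^{-1/s}$ is attained, by nets with bounded $t$, for each individual Lipschitz density whose partial derivatives are all nonzero on a set of positive measure. We also show that the covering number of Zhu and Dick gives the worst case for continuous densities up to one logarithm if $s=2$, but can overestimate it by a power of $N$ if $s\ge3$.
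\end{abstract}

\section{Introduction}

The acceptance-rejection algorithm samples from a density $\psi$ on $[0,1]^{s-1}$ by keeping those points of a driver sequence in $[0,1]^s$ which lie below the graph of $\psi$. With a low-discrepancy driver sequence, the $N$ accepted points can be better distributed than a random sample. Zhu and Dick \cite{ZD1} proved that $(t,m,s)$-nets give a star discrepancy of order at most $N^{-1/s}$ under a convexity-type assumption on $\psi$. They also showed that every driver sequence has discrepancy of order at least $N^{-2/(s+1)}$ for some concave density, which depends on the driver sequence. For $s=2$ and densities with non-vanishing curvature, they later obtained the order $N^{-2/3}$ with Fibonacci lattices \cite{ZD3}.

In \cite{ZD2} the same authors considered how the rate for nets depends on the individual density. They introduced a covering number $\Gamma_k(\psi)$, which counts the disjoint elementary intervals of volume $b^{-k}$ needed to cover the boundary of the acceptance region, and gave a discrepancy bound of order $b^t\Gamma_{m-t}(\psi)/N$. Their bound uses nothing about the driver sequence except that it is a net, in the spirit of Niederreiter's estimates for uniform point sets \cite{N03}. This raises the question of what exactly the net property guarantees for a given $\psi$. We are not aware of a matching lower bound for a prescribed density. The difficulty is that one has to construct nets adapted to $\psi$, whereas for $s\ge3$ nets are usually obtained algebraically.

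In this work we first give an answer for all bounded densities. Let $k=m-t$. A net integrates exactly all linear combinations of indicators of elementary intervals of volume $b^{-k}$, so sandwiching a function between two such combinations bounds the integration error. We prove that if $b^t\ge Ck^{2s-1}$, then for every bounded function some net attains the best such bound up to a factor $1-\varepsilon$ (Theorem~\ref{thm:exact}). Some growth of $t$ is necessary for this. We then keep $t$ fixed and determine the order of the worst case for regular densities (Theorem~\ref{thm:regular}). For instance, it is $N^{-1/(r+1)}$ for every analytic density that depends on exactly $r\ge1$ variables, and in suitable bases this holds with $t=0$. Hence neither smoothness nor curvature improves the rate $N^{-1/s}$, unless one uses more than the net property. Finally we decide in which dimensions the covering number describes the worst case (Theorem~\ref{thm:plane} and Example~\ref{ex}).

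Several of the ideas come from other areas. The duality between sandwiching and measures with prescribed marginals is known from the theory of limited independence; see Bazzi \cite{Ba}. What has to be added is the passage from measures to nets, for which we complete a roughly equidistributed point set to an exact net. We reserve local switches in advance, as in the absorption method of design theory \cite{Ke}, and use them to correct Haar coefficients. Dwivedi et al.\ \cite{DFGR} controlled Haar coefficients in order to thin a random sample to a low-discrepancy set, and Smirnov and Vershynin \cite{SV} obtain low discrepancy by moving a few points. Neither method yields an exact net. Schmidt and Wei\ss\ \cite{SW} obtain exact ordered orthogonal arrays, which correspond to nets, from the probabilistic theorem of Kuperberg, Lovett and Peled \cite{KLP}. That theorem requires $t$ to grow linearly in $k$.

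Section~\ref{sec:prelim} contains the definitions and the duality. Section~\ref{sec:exact} treats general densities and Section~\ref{sec:regular} regular ones. The covering number is discussed in Section~\ref{sec:cover}.

\section{Preliminaries}\label{sec:prelim}

Let $b,s\ge2$ be integers and let $\lambda$ denote Lebesgue measure. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $b$ and $s$. As usual, point sets may contain repeated points. We identify a point set $P$ with its counting measure and write $P(f)=\sum_{x\in P}f(x)$.

\begin{definition}[fair measures and nets]
An \emph{elementary interval} of \emph{shape} $d\in\mathbb N_0^s$ is a box $\prod_{i=1}^s[a_ib^{-d_i},(a_i+1)b^{-d_i})\subseteq[0,1)^s$ with integers $a_i$. Its \emph{order} is $|d|=d_1+\dots+d_s$. Let $V_k$ be the linear span of the indicators of elementary intervals of order at most $k$. A probability measure on $[0,1)^s$ is \emph{$k$-fair} if it agrees with $\lambda$ on $V_k$. A set $P$ of $b^m$ points is a \emph{$(t,m,s)$-net in base $b$} if $b^{-m}P$ is $(m-t)$-fair.
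\end{definition}

Throughout, $M=b^m$ and $k=m-t\ge1$. A \emph{density} is a Borel function $\psi:[0,1]^{s-1}\to[0,1]$ with positive integral; every bounded unnormalized density can be scaled to this form. We write $x=(z,x_s)$ and put
\[
A=\{x\in[0,1)^s:x_s\le\psi(z)\},\qquad J_u=A\cap\big([0,u)\times[0,1)\big)\quad\text{for }u\in[0,1]^{s-1}.
\]

\begin{algorithm}[\cite{ZD1,ZD2}]\label{alg}
Let a density $\psi$ be given.
\begin{itemize}
\item[i)] Take a $(t,m,s)$-net $P$ in base $b$.
\item[ii)] Accept the $N=P(A)$ points of $P$ that lie in $A$.
\item[iii)] Output the set $Y$ of their projections $z$.
\end{itemize}
\end{algorithm}

The star discrepancy of the output is $D^*_{N,\psi}(Y)=\sup_u|Y([0,u))/N-\lambda(J_u)/\lambda(A)|$. Thus
\begin{equation}\label{eq:fu}
ND^*_{N,\psi}(Y)=\sup_u|P(f_u)|,\qquad\text{where } f_u=1_{J_u}-\frac{\lambda(J_u)}{\lambda(A)}1_A ,\quad \int f_u\rd\lambda=0 .
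\end{equation}
If $N=0$, the left-hand side is read as $0$.

\begin{definition}[worst-case discrepancy]
Let $W_{t,m}(\psi)=\sup_P\frac NM D^*_{N,\psi}(Y)$, where $P$ runs through all $(t,m,s)$-nets in base $b$.
\end{definition}

The factor $N/M$ is the acceptance rate. For Riemann integrable $\psi$ it tends to $\lambda(A)$ as $k\to\infty$, uniformly in $P$, so it does not affect rates of convergence.

\begin{definition}[sandwich number]
For a bounded Borel function $f$ let
\[
E_k^+(f)=\inf\Big\{\int(h-f)\rd\lambda:\ h\in V_k,\ h\ge f\text{ everywhere}\Big\},\qquad E_k(f)=\max\{E_k^+(f),E_k^+(-f)\}.
\]
The \emph{sandwich number} of $\psi$ is $S_k(\psi)=b^k\sup_uE_k(f_u)$.
\end{definition}

\begin{lemma}\label{lem:dual}
We have $E_k(f)=\sup_\mu|\mu(f)-\lambda(f)|$, where $\mu$ runs through the $k$-fair measures. The supremum is unchanged if $\mu$ is required to have finite support.
\end{lemma}

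\begin{proof}
If $\mu$ is $k$-fair and $f\le h\in V_k$, then $\mu(f)\le\lambda(h)$. Hence $\mu(f)-\lambda(f)\le E_k^+(f)$. Conversely, each $h\in V_k$ takes a constant value $h_Q$ on each $b$-adic cube $Q$ of side $b^{-k}$. By linear programming duality, the minimum of $\lambda(h)$ subject to $h_Q\ge\sup_Qf$ equals the maximum of $\sum_Q\mu_Q\sup_Qf$ subject to $\mu_Q\ge0$ and $\sum_Q\mu_Qh_Q=\lambda(h)$ for all $h\in V_k$. Place the mass $\mu_Q$ at a point of $Q$ where $f$ is close to its supremum. The same argument applies to $-f$.
\end{proof}

In particular $E_k$ is a seminorm that vanishes on $V_k$, and
\begin{gather}
W_{t,m}(\psi)\le b^{-k}S_k(\psi)\le2\sup_uE_k(1_{J_u}),\label{eq:upper}\\
E_k(f)\le E_k(f_-)+E_k(f_+)+\lambda(f_+-f_-)\qquad\text{if }f_-\le f\le f_+.\label{eq:mono}
\end{gather}
We use the notation $E_k$ in every dimension.

\begin{lemma}\label{lem:product}
For a Borel set $J\subseteq[0,1)^p$ and an interval $I\subseteq[0,1)$ we have
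\[
E_k(1_{J\times I})\le2b^{-k}+2b\sum_{l=0}^kb^{-l}E_{k-l}(1_J).
\]
The indicator $f$ of any axis-parallel box in $[0,1)^s$ satisfies $E_k(f)\le Ck^{s-1}b^{-k}$.
\end{lemma}

\begin{proof}
Split $I$ into at most $2b$ $b$-adic intervals of each length $b^{-l}$, $0\le l\le k$, and a remainder contained in two $b$-adic intervals of length $b^{-k}$. The remainder contributes at most $2b^{-k}$. If $I'$ is $b$-adic of length $b^{-l}$, then multiplying majorants and minorants of $1_J$ by $1_{I'}$ gives $E_k(1_{J\times I'})\le b^{-l}E_{k-l}(1_J)$. The second claim follows by induction on the dimension from $E_k(1_I)\le2b^{-k}$.
\end{proof}

\section{Worst-Case Discrepancy for General Densities}\label{sec:exact}

\subsection{Completion of Point Sets to Nets}

We show that a point set whose counts fluctuate like those of a random sample becomes a net after a small proportion of points has been added.

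\begin{lemma}\label{lem:complete}
There is a constant $C_0=C_0(b,s)\ge1$ with the following property. Let $\Lambda\ge k$, and let $X$ be a set of $n\le M(1-C_0k^{s-1}\sqrt{\Lambda b^{-t}})$ points in $[0,1)^s$ such that
\begin{equation}\label{eq:rough}
|X(Q)-n\lambda(Q)|\le\sqrt{\Lambda M\lambda(Q)}
\end{equation}
for all elementary intervals $Q$ of order at most $k$. Then $X$ is contained in a $(t,m,s)$-net in base $b$.
\end{lemma}

\begin{proof}
Since $n\ge0$, the assumption implies $b^t\ge\Lambda$. Shapes are ordered coordinatewise, and $d'<d$ means $d'\le d$ and $d'\ne d$. Let $\xi_l(y)$ be the $l$-th $b$-adic digit of $y$.

\medskip\noindent\textbf{Step 1: Haar functions.}
Let $1\le|d|\le k$ and $\fu=\{i:d_i\ge1\}$. An \emph{index} of shape $d$ is a triple $\iota=(d,R,a)$, where $R=\prod_iR_i$ is an elementary interval of shape $(\max\{d_i-1,0\})_i$ and $a\in\{1,\dots,b-1\}^{\fu}$. There are at most $b^{|d|}$ indices of shape $d$. Put
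\[
h_\iota(x)=1_R(x)\prod_{i\in\fu}\big(1_{\{\xi_{d_i}(x_i)=a_i\}}-b^{-1}\big).
\]
These functions have integral zero. Those of shape at most $d$, together with the constant $1$, span the functions that are constant on the elementary intervals of shape $d$. This is clear in one dimension and follows in general by taking tensor products. Hence a set $P$ of $M$ points is a $(t,m,s)$-net if $P(h_\iota)=0$ for all $\iota$.

For $\fw\subseteq\fu$ let $Q_\fw=\{x\in R:\xi_{d_i}(x_i)=a_i\text{ for }i\in\fu\setminus\fw\}$. This is an elementary interval of order $|d|-|\fw|$, and its shape is less than $d$ unless $\fw=\emptyset$. Expanding the product gives, for any point set $P$,
\begin{equation}\label{eq:expand}
P(h_\iota)=\sum_{\fw\subseteq\fu}(-b)^{-|\fw|}\big(P(Q_\fw)-|P|\lambda(Q_\fw)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: Random switches.}
A \emph{grid} $g$ attached to $\iota=(d,R,a)$ is generated as follows. For $i\in\fu$ and $0\le j<b$, choose $y_{i,j}$ uniformly in $\{y\in R_i:\xi_{d_i}(y)=j\}$. For $i\notin\fu$, choose $y_i$ uniformly in $[0,1)$. All choices are independent. Let
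\[
g=\prod_{i\in\fu}\{y_{i,0},\dots,y_{i,b-1}\}\times\prod_{i\notin\fu}\{y_i\},\qquad
\tau_g=\bigotimes_{i\in\fu}(\delta_{y_{i,a_i}}-\delta_{y_{i,0}})\otimes\bigotimes_{i\notin\fu}\delta_{y_i}.
\]
We say that $g$ has shape $d$. The signed measure $\tau_g$ has total mass zero and weights $0,\pm1$ on $g$. So $g+\tau_g$ and $g-\tau_g$ are point sets of the same size as $g$. For an index $\iota'$ of shape $d'$ we have
\begin{equation}\label{eq:triangular}
\tau_g(h_{\iota'})=0\ \text{ unless }d'\ge d,\qquad \tau_g(h_{\iota'})=1_{\{\iota'=\iota\}}\ \text{ if }d'=d.
\end{equation}
The first statement holds because the $i$-th factor of $h_{\iota'}$ is constant on $R_i$ when $d_i'<d_i$. The second follows by evaluating each factor.

Let $\kappa=\kappa(b,s)\ge1$ be a constant to be fixed in Step 4. To every index of shape $d$ attach $K_d=\lceil\kappa\sqrt{\Lambda Mb^{-|d|}}\rceil$ grids, all independent. The total number of their points is at most
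\[
\sum_{1\le|d|\le k}b^{|d|+s}K_d\le C\kappa k^{s-1}\sqrt{\Lambda Mb^k}=C\kappa Mk^{s-1}\sqrt{\Lambda b^{-t}}.
\]
This is at most $M-n$ if $C_0\ge C\kappa$. Add independent uniform points to the grids to obtain a set $Z$ of exactly $M-n$ points. The expected counting measure of a grid is uniform on its interval $R$, and for given $d$ every $R$ receives the same number of grids. Therefore $\mathbb EZ=(M-n)\lambda$.

\medskip\noindent\textbf{Step 3: Setting the switches.}
We define signs $\sigma_g\in\{-1,0,1\}$ by induction on the order of the shape of $g$. For $\iota$ of shape $d$ let
\begin{equation}\label{eq:defect}
H_\iota=X(h_\iota)+Z(h_\iota)+\sum_{g\text{ of shape }<d}\sigma_g\tau_g(h_\iota).
\end{equation}
If $H_\iota$ is an integer with $|H_\iota|\le K_d$, give the first $|H_\iota|$ grids attached to $\iota$ the sign $-\operatorname{sgn}H_\iota$, and the others the sign $0$. Otherwise give all of them the sign $0$. By induction we have the following property.
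\begin{itemize}
\item[$(*)$] The sign of a grid of shape $d$ depends only on the first $d_i$ digits of the $i$-th coordinates of the points of $Z$, for $1\le i\le s$.
\end{itemize}
The point set $P=X+Z+\sum_g\sigma_g\tau_g$ contains $X$ and has $M$ points. By \eqref{eq:triangular},
\[
P(h_\iota)=H_\iota+\sum_{g\text{ attached to }\iota}\sigma_g .
\]
Suppose that $|H_\iota|\le K_d$ for all indices. We claim that $P$ is then a net. Let $\iota$ have shape $d$, and assume inductively that $P(h_{\iota'})=0$ for all $\iota'$ of shape less than $d$. Then all terms in \eqref{eq:expand} with $\fw\ne\emptyset$ vanish, so $P(h_\iota)=P(Q_\emptyset)-b^{m-|d|}$ is an integer. Hence $H_\iota$ is an integer, and the choice of signs gives $P(h_\iota)=0$.

\medskip\noindent\textbf{Step 4: There are enough switches.}
Fix $\iota=(d,R,a)$ and let $v=Mb^{-|d|}\ge b^t\ge\Lambda$. By \eqref{eq:rough} and \eqref{eq:expand}, $|X(h_\iota)|\le2^s\sqrt{\Lambda v}$.

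Call the grids and the additional uniform points the \emph{pieces} of $Z$. Let $\chi_g$ be the indicator of the event that the piece $g$ meets $R$. The $\chi_g$ are independent, and $\sum_g\mathbb E\chi_g\le M\lambda(R)\le b^sv$. Let $|\theta|\le1$. The constants $C$ below do not depend on $\kappa$. Since $|g(h_\iota)|\le b^s\chi_g$ and $\mathbb EZ(h_\iota)=0$, we have
\[
\mathbb Ee^{\theta Z(h_\iota)}\le\prod_g\exp\big(\theta\,\mathbb Eg(h_\iota)+C\theta^2\,\mathbb E\chi_g\big)\le e^{C\theta^2v}.
\]

Write the last sum in \eqref{eq:defect} as $T_1+\dots+T_s$, where $T_i$ collects the grids of shape $d'<d$ for which $i$ is the first coordinate with $d'_i<d_i$. Consider the $d_i$-th digits of the numbers $y_{i,j}$ or $y_i$ belonging to these grids. They are uniform, independent of each other, and independent of all other digits of $Z$. Condition on all other digits. For the grids in $T_i$ this fixes $\chi_g$, and by $(*)$ it also fixes $\sigma_g$. The variables $\tau_g(h_\iota)$ are then independent and bounded by $2^s\chi_g$ in absolute value. They have mean zero because of the $i$-th factor of $h_\iota$. Consequently
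\[
\mathbb Ee^{\theta T_i}\le\mathbb E\prod_g(1+C\theta^2\chi_g)\le e^{C\theta^2v}.
\]

Take $\theta=\pm\sqrt{\Lambda/v}$. By Markov's inequality, each of $|Z(h_\iota)|,|T_1|,\dots,|T_s|$ exceeds $\rho\sqrt{\Lambda v}$ with probability at most $2e^{(C-\rho)\Lambda}$. There are at most $(k+1)^sb^k$ indices, and $\Lambda\ge k$. So for a large enough $\rho=\rho(b,s)$, with positive probability none of these events occurs for any index. With $\kappa=2^s+(s+1)\rho$ we then have $|H_\iota|\le K_d$ for all $\iota$, as required in Step 3.
\end{proof}

\subsection{Sharpness of the Sandwich Bound}

\begin{theorem}\label{thm:exact}
For $0<\varepsilon<1$ there is a constant $C_1=C_1(b,s,\varepsilon)$ such that the following holds whenever $b^t\ge C_1k^{2s-1}$. For every bounded Borel function $f$ on $[0,1)^s$,
\begin{equation}\label{eq:exact}
(1-\varepsilon)E_k(f)\le\sup_P\Big|\frac1M\sum_{x\in P}f(x)-\int f\rd\lambda\Big|\le E_k(f),
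\end{equation}
where $P$ runs through all $(t,m,s)$-nets in base $b$. In particular, every density $\psi$ satisfies
\[
(1-\varepsilon)\,b^{-k}S_k(\psi)\le W_{t,m}(\psi)\le b^{-k}S_k(\psi).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual} and \eqref{eq:fu}, only the lower bound in \eqref{eq:exact} needs proof. We may assume $\lambda(f)=0$. Let $\mu$ be a $k$-fair measure with finite support, and let $X=\{x_1,\dots,x_n\}$ consist of $n=\lceil(1-\varepsilon/4)M\rceil$ independent samples from $\mu$. Put $\Lambda=\rho k$, where $\rho=\rho(b,s,\varepsilon)\ge2$ is so large that $2(k+1)^sb^ke^{-\rho k/10}\le\varepsilon/4$ for all $k\ge1$. For large $C_1$, the condition on $n$ in Lemma~\ref{lem:complete} holds, and $b^t\ge\Lambda$.

Let $\mathcal G$ be the event that \eqref{eq:rough} holds for all $Q$. Condition on the value of one point $x_j$. Then $X(Q)-n\lambda(Q)$ differs by at most $1$ from a centred binomial variable with variance at most $M\lambda(Q)$. Since $M\lambda(Q)\ge\Lambda\ge2$, Bernstein's inequality shows that \eqref{eq:rough} fails for a given $Q$ with probability at most $2e^{-\Lambda/10}$. Thus $\mathbb P(\mathcal G\mid x_j=x)\ge1-\varepsilon/4$ for every atom $x$ of $\mu$, and hence
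\[
\mathbb P(x_j=x\mid\mathcal G)\ge(1-\varepsilon/4)\mu(\{x\}).
\]

For each of the finitely many outcomes in $\mathcal G$, choose a net $P\supseteq X$ by Lemma~\ref{lem:complete}. The measure $\nu=\mathbb E[M^{-1}P\mid\mathcal G]$ is $k$-fair, and $\nu\ge(1-\varepsilon/4)^2\mu\ge(1-\varepsilon/2)\mu$. So we can write $\nu=(1-\varepsilon/2)\mu+(\varepsilon/2)\mu'$ with a probability measure $\mu'$. As $\nu$ and $\mu$ are $k$-fair, so is $\mu'$, and Lemma~\ref{lem:dual} gives $|\mu'(f)|\le E_k(f)$. Therefore
\[
\sup_PM^{-1}|P(f)|\ge|\nu(f)|\ge(1-\varepsilon/2)|\mu(f)|-(\varepsilon/2)E_k(f).
\]
Taking the supremum over $\mu$ completes the proof.
\end{proof}

For fixed $t$, the lower bound in \eqref{eq:exact} fails even if $1-\varepsilon$ is replaced by an arbitrarily small constant.

\begin{proposition}\label{prop:fixed}
Fix $t\ge0$ and $0<\eta<1$. For all large $k$ there is a finite set $F\subseteq[0,1)^s$ with $E_k(1_F)\ge1/2$ such that $P(F)\le\eta M$ for every $(t,k+t,s)$-net $P$ in base $b$.
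\end{proposition}

\begin{proof}
Choose $t'$ such that $b^{t'}$ is of the order of a large constant times $k^{2s-1}$. Let $F$ consist of $n=\lceil b^{k+t'}/2\rceil$ independent uniform points. By Bernstein's inequality and Lemma~\ref{lem:complete}, as above, $F$ lies in a $(t',k+t',s)$-net with probability at least $1/2$. In that case $E_k(1_F)\ge1/2$.

Let $L=b^t$ and $p=\lceil\eta b^k\rceil$. A $(t,k+t,s)$-net with $P(F)>\eta M$ contains $p$ distinct points of $F$, at most $L$ of which lie in any elementary interval of order $k$. We bound the probability that $p$ independent uniform points have this last property. Fix an integer $w$ with $\eta b^w\ge2L$. For the multiples $j\le k-w$ of $w$ in increasing order, condition on the second coordinates and on the first $j$ digits of the first coordinates. The $b^{k-w}$ intervals of shape $(j,k-j-w,0,\dots,0)$ yield at least $p/(2L+2)$ disjoint groups of $L+1$ points, each group lying in one interval. Independently, each group agrees in the next $w$ digits of the first coordinate with probability $b^{-wL}$, and this would violate the property. Hence the probability is at most $e^{-c'kp}$ for large $k$, where $c'=c'(b,t,\eta)>0$. Since $\binom np\le(Ck^{2s-1}/\eta)^p$, the union bound over all $p$-subsets of $F$ tends to zero.
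\end{proof}

\section{Exact Rate of Convergence for Regular Densities}\label{sec:regular}

For the following class of densities we can construct bad nets without letting $t$ grow. In this section constants may also depend on $\psi$.

\begin{definition}[regular density]
Let $1\le r\le s-1$. A density $\psi$ is \emph{$r$-regular} if it is Lipschitz continuous, depends only on $z_1,\dots,z_r$, and $\partial_1\psi\cdots\partial_r\psi\ne0$ on a set of positive measure.
\end{definition}

Every strictly concave Lipschitz density is $(s-1)$-regular. After reordering the variables, every non-constant density that is analytic on the closed cube is $r$-regular, where $r$ is the number of variables on which it depends.

Call an integer $B\ge2$ \emph{admissible} if $(0,n,s)$-nets in base $B$ exist for all $n$. This is the case if every maximal prime power divisor of $B$ is at least $s-1$; see \cite[Chapter~4]{N92}. In particular, some power of $b$ is admissible. We use two standard constructions.

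The first is the product construction. Identify a digit in base $BB'$ with a pair of digits in the bases $B$ and $B'$. Given $(0,n,s)$-nets $P_1$ and $P_2$ in these bases, pair the digits of each point of $P_1$ with those of each point of $P_2$. An elementary interval in base $BB'$ prescribes one interval of the same shape in each of the two bases, so the result is a $(0,n,s)$-net in base $BB'$. This remains true if a different net $P_1$ is used for each point of $P_2$.

The second is Owen's nested uniform scrambling $\pi$ in base $q$ \cite{Ow}. It acts independently on the coordinates, makes each point uniformly distributed, and almost surely maps a given net to a net. If the digits of $x_i$ and $y_i$ first differ at position $l$, then given $\pi(y)_i$, the number $\pi(x)_i$ is uniform among the numbers whose digits first differ from those of $\pi(y)_i$ at position $l$. Its conditional density is therefore at most $q^l$.

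\begin{lemma}\label{lem:bad}
Let $B$ be admissible, $q=B^{s+1}$, and let $\psi$ be $r$-regular. There is a constant $c=c(B,s,\psi)>0$ such that for every large $n$, some $(0,n,s)$-net $P$ in base $q$ satisfies $\sup_u|P(f_u)|\ge c\,q^{nr/(r+1)}$.
\end{lemma}

\begin{proof}
Call the coordinates $1,\dots,r$ and $s$ \emph{active}. By regularity there is a $\beta\ge1$ such that, on a set of points $z$ of positive measure, the difference quotients of $\psi$ in each of the first $r$ coordinates with step at most $1/\beta$ have modulus at least $1/\beta$. Intersecting with a small cube, we obtain a Borel set $G\subseteq[0,1)^{s-1}$ with $\lambda(G)>0$ and
\begin{equation}\label{eq:colip}
|\psi(z)-\psi(z')|\ge|z-z'|/\beta
\end{equation}
whenever $z,z'\in G$ differ in a single coordinate $i\le r$. Fix an integer $\ell\ge1$ with $16\beta q^{4-\ell}\le\lambda(G)$, and put
\[
j_0=\lceil n/(r+1)\rceil,\qquad j=j_0+\ell,\qquad\delta=q^{1-j}.
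\]
Let $U=\{x:|x_s-\psi(z)|\le\delta\}$ and $U_G=U\cap(G\times[0,1))$. Then $\lambda(U)\le2\delta$. By \eqref{eq:colip}, $U_G$ meets every line parallel to an active axis in a set of length at most $2\beta\delta$.

Form the product of $(0,n,s)$-nets $P_1$ in base $B$ and $P_2$ in base $B^s$; the latter exists by the product construction. A \emph{block} is the set of the $B^n$ points arising from one point of $P_2$. For a point $x$, let $x'$ be obtained by adding $1$ modulo $B$ to the base-$B$ component of the $j$-th digit of $x_s$. To \emph{switch} a block means to replace each of its points $x$ by $x'$. This replaces $P_1$ by another net within that block, so switching any collection of blocks gives a $(0,n,s)$-net in base $q$. We apply the same scrambling $\pi$ to all these nets.

Call $x$ \emph{critical} if exactly one of $\pi(x)$ and $\pi(x')$ lies in $A$. These two points have the same projection $z$, and their last coordinates lie in a common $q$-adic interval of length $\delta$. So $\pi(x)\in U$ if $x$ is critical.

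By \eqref{eq:colip} and Fubini's theorem, the image of $\lambda|_G$ under $\psi$ is absolutely continuous. By the Riemann--Lebesgue lemma, the fractional part of $q^{j-1}\psi(z)$ is therefore asymptotically uniformly distributed on $G$. Since $q\ge8$, for large $n$ it lies in $[1/q,1-1/q)$ on a subset of $G$ of measure at least $\lambda(G)/2$. Suppose that the projection $z$ of $\pi(x)$ is in this subset, and divide the $q$-adic interval of length $\delta$ containing $\psi(z)$ into $q$ equal parts. With probability $q^{-j}/(q-1)$, the number $\pi(x)_s$ lies in the first part and $\pi(x')_s$ in the last, and then $x$ is critical. Hence
\begin{equation}\label{eq:first}
\mathbb P\big(x\text{ is critical},\ \pi(x)\in U_G\big)\ge\tfrac12\lambda(G)q^{-j-1}.
\end{equation}

Now let $y\ne x$ be in the same block, and let $l$ be the first position at which $x$ and $y$ differ in some active coordinate, say the $i$-th. Since $P_1$ is a $(0,n,s)$-net, we have $l\le j_0$, and a given $l$ occurs for at most $B^{n-(r+1)(l-1)}\le B^{s(j_0-l+1)}$ points $y$. Conditioning on $\pi(y)$ and on all coordinates of $\pi(x)$ except the $i$-th, we get
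\[
\mathbb P\big(\pi(x)\in U_G,\ \pi(y)\in U\big)\le2\delta\cdot2\beta\delta q^l .
\]
The sum of these probabilities over all $y$ is at most
\[
4\beta\delta^2\sum_{l=1}^{j_0}B^{s(j_0-l+1)}q^l
=4\beta\delta^2B^sq^{j_0}\sum_{l=1}^{j_0}B^{l-j_0}
\le4\beta\delta^2q^{j_0+1}\le\tfrac14\lambda(G)q^{-j-1}.
\]
Together with \eqref{eq:first}, this shows that $x$ is the only critical point of its block with probability at least $\frac14\lambda(G)q^{-j-1}$. So for some $\pi$ there are $v\ge\frac14\lambda(G)q^{n-j-1}$ blocks with exactly one critical point.

Choose $u$ with $\lambda(J_u)=\lambda(A)/2$. Then $f_u=\pm\frac121_A$, with a sign that depends only on $z$. Switching any one of the $v$ blocks changes $P(f_u)$ by $\pm1/2$, and these changes add up. Hence two of our nets have values $P(f_u)$ that differ by $v/2$, and one of them satisfies $|P(f_u)|\ge v/4$.
\end{proof}

\begin{theorem}\label{thm:regular}
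There is an integer $t_*=t_*(b,s)$ with the following property. For every $r$-regular density $\psi$ there are constants $c,C>0$ such that
\[
c\,b^{-k/(r+1)}\le W_{t,m}(\psi)\le C\,b^{-k/(r+1)}
\]
for all $t\ge t_*$ and all large $k=m-t$. Thus for fixed $t\ge t_*$, the largest star discrepancy produced by Algorithm~\ref{alg} has exact order $N^{-1/(r+1)}$. One can take $t_*=s^2$ if $b$ is admissible, and $t_*=0$ if $b=B^{s+1}$ with $B$ admissible.
\end{theorem}

\begin{proof}
For the upper bound, first let $r=s-1$. The $b$-adic cubes of side $b^{-\lfloor k/s\rfloor}$ that meet both $J_u$ and its complement have total volume at most $Cb^{-k/s}$, since $\psi$ is Lipschitz. So $E_k(1_{J_u})\le Cb^{-k/(r+1)}$. If $r<s-1$, then $J_u$ is the product of such a set in dimension $r+1$ with $s-1-r$ intervals. By Lemma~\ref{lem:product}, each interval changes only the constant, because $\sum_lb^{-l}b^{l/(r+1)}$ converges. Now use \eqref{eq:upper}.

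For the lower bound, note that repeating every point of a net $b$ times raises $t$ and $m$ by one and leaves $M^{-1}P$ unchanged. So if $b=B^{s+1}$, the claim is Lemma~\ref{lem:bad}. In general choose $a\ge1$ such that $B=b^a$ is admissible, and put
\[
p=a(s+1),\qquad t_*=s(p-1),\qquad n=\lfloor(k+t_*)/p\rfloor .
\]
An elementary interval in base $b$ of shape $d$, $|d|\le k$, is a disjoint union of elementary intervals in base $q=b^p$ of order $\sum_i\lceil d_i/p\rceil\le n$. Hence the normalized net of Lemma~\ref{lem:bad} is $k$-fair. Since $pn\le k+t_*\le m$, repeating its points gives a $(t,m,s)$-net in base $b$, and $W_{t,m}(\psi)\ge cq^{-n/(r+1)}\ge cb^{-(k+t_*)/(r+1)}$.
\end{proof}

\section{Comparison with the Covering Number}\label{sec:cover}

\begin{definition}[covering number \cite{ZD2}]
Let $\Gamma_k(\psi)$ be the least integer $v$ such that, for every $u$, the set $\partial J_u\setminus\partial[0,1]^s$ can be covered by at most $v$ pairwise disjoint elementary intervals of order $k$.
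\end{definition}

For $s=2$ the bound of \cite{ZD2} has a converse, which holds for every $t$ and needs no smoothness.

\begin{theorem}\label{thm:plane}
Let $s=2$ and let $\psi$ be a continuous density. Then for all $t\ge0$ and $k=m-t\ge1$,
\[
\frac{1}{24bk}\,b^{-k}\Gamma_k(\psi)\le W_{t,m}(\psi)\le6\,b^{-k}\Gamma_k(\psi).
\]
\end{theorem}

\begin{proof}
The upper bound is due to \cite{ZD2}, up to the constant; we include an argument. Inside an elementary interval of order less than $k$, a disjoint family of intervals of order $k$ cannot contain both a member of full width and a member of full height. So the interval can be cut into $b$ equal columns or rows without cutting a member. By induction, an optimal cover for $J_u$ extends to a partition of $[0,1)^2$ into intervals of order $k$. Apart from points on the two axes, each added interval lies inside or outside $J_u$. The axes are covered by two intervals of order $k$. Thus $E_k(1_{J_u})\le(\Gamma_k(\psi)+2)b^{-k}$, and we conclude by \eqref{eq:upper} and $\Gamma_k(\psi)\ge1$.

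For the lower bound we may take $t=0$, by repeating points. Call a $b$-adic interval of length $b^{-l}$ \emph{steep} if the oscillation of $\psi$ on it is at least $3b^{l-k}$. This forces $l<k$. Let $v$ be the number of minimal steep intervals. They are disjoint, and there are at most $kv$ steep intervals in all.

Given $u$, start from $[0,1)$ and repeatedly divide into $b$ equal parts every interval that is steep, or that contains $u$ and is longer than $b^{-k}$. This produces at most $bk(v+1)$ intervals $I$, none of them steep. The graph of $\psi$ over $I$ meets at most four elementary intervals $I\times I'$ of order $k$, and if $u\in I$ then $I\times[0,1)$ itself has order $k$. By continuity, $\partial J_u\setminus\partial[0,1]^2$ lies in the union of the graph and the line $z=u$. Hence
\begin{equation}\label{eq:gammav}
\Gamma_k(\psi)\le4bk(v+1).
\end{equation}

Take a $(0,k,2)$-net whose points are centres of $b$-adic squares of side $b^{-k}$. Let $I$ be a minimal steep interval, of length $b^{-l}$. The range $\psi(I)$ contains a $b$-adic interval $I'$ of length $b^{l-k}$. The net has one point $(z,y)$ in $I\times I'$, and $y=\psi(z^*)$ for some $z^*\in I$. To the digits $l+1,\dots,k$ of the first coordinates of all points over $I$, add modulo $b$ the constants that turn the digits of $z$ into those of $z^*$. This map permutes the $b$-adic intervals of each length, so it preserves the net property. Then move the chosen point within its square to $(z^*,y)$.

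After doing this for every $I$, we have a net with $v$ points on the graph. Each of them is accepted, and is rejected if it is raised slightly within its square. As at the end of the proof of Lemma~\ref{lem:bad}, we obtain $b^kW_{0,k}(\psi)\ge v/4$. Also $b^kW_{0,k}(\psi)\ge1/2$, because $u\mapsto P(f_u)$ jumps by at least $1$ at an accepted point, and the Hammersley net contains the accepted point $(0,0)$. So $b^kW_{0,k}(\psi)\ge(v+1)/6$, and \eqref{eq:gammav} completes the proof.
\end{proof}

For $s\ge3$ there is no such converse.

\begin{example}\label{ex}
Let $s\ge3$. List the dyadic rationals in $(0,1)$ by increasing denominator as $a_1,a_2,\dots$. Let $\gamma_n$ be the tent function of height $1/n$ with peak at $a_n$ and support $[a_n-b^{-n}/4,a_n+b^{-n}/4]$. Put
\[
\gamma=\sup_n\gamma_n,\qquad\psi(z)=\max_{1\le i\le s-1}\gamma(z_i).
\]
This density is continuous. We show that for large $k$,
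\[
S_k(\psi)\le Ck^{2s-2}b^{k/2}\qquad\text{and}\qquad\Gamma_k(\psi)\ge c\,b^{k(1-1/s)} .
\]
So for fixed $t$ every net achieves the order $N^{-1/2}(\log N)^{2s-2}$, whereas the covering number gives at best $N^{-1/s}$.

For the first bound let $\delta=b^{-\lfloor k/2\rfloor}$. Define $\psi_k$ like $\psi$ but using only $\gamma_1,\dots,\gamma_k$, and let $\varphi=\delta\lfloor\psi_k/\delta\rfloor$. Each slab $\{x:\gamma_n(z_i)>0\}$ with $k<n\le1/\delta$ is covered by two elementary intervals of order $k$. Let $h\in V_k$ be the sum of the indicators of all these intervals, so that $\lambda(h)\le2s\delta$. Outside the slabs we have $\psi<\varphi+\delta$. Therefore
\[
1_{\{x_s<\varphi(z)\}}\le1_A\le1_{\{x_s<\varphi(z)+\delta\}}+h .
\]
In the layer $l\delta\le x_s<(l+1)\delta$, the complements of the two sets in braces are given by $\psi_k<(l+1)\delta$ and by $\psi_k<l\delta$. Each is a disjoint union of at most $(k+1)^{s-1}$ boxes, and this remains so after intersecting with $[0,u)\times[0,1)$. Lemma~\ref{lem:product} and \eqref{eq:mono} give $E_k(1_{J_u})\le C(\delta^{-1}k^{2s-2}b^{-k}+\delta)$. The first bound now follows from \eqref{eq:upper}.

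For the second bound let $v=\lceil b^{k/s}\rceil\ge16$ and $0<y<1/v$. The set $\{\gamma\ge y\}$ is a finite union of closed intervals of total length at most $1/2$, and it contains $a_1,\dots,a_v$. So the components of $\{\gamma<y\}$ have length at most $2/v$, and those not containing $0$ or $1$ have total length at least $1/4$. Call a product of $s-1$ of these open intervals a \emph{cell}. On the boundary of a cell we have $\psi=y$.

Let $U_1,\dots,U_\Gamma$ be disjoint elementary intervals of order $k$ that cover $\partial A\setminus\partial[0,1]^s$. Then $\phi(z)=\sum_j1_{U_j}(z,y)$ equals $1$ on the boundary of every cell. Let $z$ lie in a cell with lower corner $w$. All vertices of the box $[w,z]$ other than $z$ are on the boundary of the cell, so the alternating sum of $\phi$ over the vertices is $\phi(z)-1$. For the indicator of a half-open box $\prod_iI_i$, the same alternating sum is $\prod_i(1_{I_i}(z_i)-1_{I_i}(w_i))$, which vanishes unless the box has a vertex in the cell. Hence $\phi=1$ throughout all but at most $2^{s-1}\Gamma$ cells. Integrating over $z$ and over $0<y<1/v$, we get
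\[
\Gamma b^{-k}\ge\frac1v\Big(4^{1-s}-\Gamma\,(4/v)^{s-1}\Big).
\]
Thus $\Gamma\ge c\min\{v^{s-1},b^k/v\}$, which is the second bound.
\end{example}

\begin{remark}
Our lower bounds concern the worst net, and they do not exclude better rates for particular constructions such as those of Sobol' or Faure. For $s\ge3$ and bounded $t$ we have determined the worst case only for regular densities. We do not know whether, for each sufficiently large fixed $t$, the lower bound in Theorem~\ref{thm:exact} holds with a loss of only $M^{o(1)}$. Proposition~\ref{prop:fixed} does not rule this out.
\end{remark}

\end{document}
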